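\documentclass[letterpaper,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm,enumerate}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Oracle Complexity of Private Selection from Private Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu and Talwar showed that, given $K$ algorithms that are $\eps_1$-differentially private and produce scores in $[0,1]$, one can output a sample whose score is within $1/R$ of the best median, with failure probability about $\beta$ and privacy cost $(2\eps_1+\eps_0,\delta)$. Their procedure, and the random stopping procedures that later improved on it, use a number of calls that grows like $\beta^{-\eps_1/\eps_0}$ or faster.

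We give a purely private algorithm for this task, and a lower bound that matches it up to a constant factor in $\beta$ and in the number of calls, for all $K$, $R$ and $0\le\eps_0\le\eps_1\le1$. The optimal exponent of $1/\beta$ is $\sum_{k=1}^{R-1}(1+\eps_0/\eps_1)^{-k}$, which is always below $\eps_1/\eps_0$ and stays finite at $\eps_0=0$. At privacy cost exactly $2\eps_1$ and fixed $R$, the complexity is $\Theta((K/\beta)^{R-1})$, whereas every algorithm that only compares scores needs $(2K)^{\Omega(1/\beta)}$ calls. At the same privacy cost, an expected loss of $\alpha$ in score takes $(2K)^{\Theta(1/\sqrt\alpha)}$ calls, against $(2K)^{\Theta(1/\alpha)}$ with comparisons alone.
\end{abstract}

\maketitle

\section{Introduction}

An algorithm is differentially private~\cite{DMNS} when no single person's record has much influence on the law of its output. The precise requirement is the following.

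\begin{definition}[Differential Privacy]
Call two datasets neighbors if they differ in the record of one person. A randomized algorithm $\M$ is $(\eps,\delta)$-DP if
\[
\Pr[\M(D)\in S]\le e^{\eps}\Pr[\M(D')\in S]+\delta
\]
for all neighbors $D,D'$ and all measurable $S$. We write $\eps$-DP for $(\eps,0)$-DP.
\end{definition}

An analyst often has several private algorithms for one task, such as a learner with $K$ settings of its hyperparameters, and wants to publish one good run. Liu and Talwar~\cite{LT} formalized this as \emph{private selection from private candidates}. There are $\eps_1$-DP candidates $\M_1,\dots,\M_K$. A call to $\M_i(D)$ returns a sample $(x,q)$, consisting of an arbitrary object $x$ and a score $q\in[0,1]$. The benchmark $\tau^*$ is the largest of the $K$ median scores. Their main theorem gives a $(2\eps_1+\eps_0,\delta)$-DP algorithm that, except with probability $O(\beta+\delta)$, returns a sample of score at least $\tau^*-1/R$. It makes
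\[
O\left(K\left(\frac{R+1}{\beta^2}\right)^{6+12/\eta}\left(\frac{\ln (R/\delta)}{\eps_0^2}+\frac{\ln(1/\eps_0)}{\beta}\right)\right)
\]
calls, where here and throughout $\eta:=\eps_0/\eps_1$. A call may be a whole training run, so this count matters.

Papernot and Steinke~\cite{PS} and Cohen, Lyu, Nelson, Sarl\'os and Stemmer~\cite{CLNSS} improved the theorem by returning the best of a suitably random number of samples. This gives pure $(2\eps_1+\eps_0)$-DP and does not need the slack $1/R$. Tuned for failure probability $\beta$, the algorithm of~\cite{PS} makes at most $(1+\eta)A(\beta)$ calls in expectation, where
\[
A(\beta):=\left(1+\frac{(2K)^\eta-1}{\beta}\right)^{1/\eta}\quad(\eta>0),
\qquad A(\beta):=(2K)^{1/\beta}\quad(\eta=0).
\]
For fixed $\eta>0$ this is $\Theta(K\beta^{-1/\eta})$. The exponent blows up as the privacy cost approaches $2\eps_1$, which is the regime that the theorem of Liu and Talwar was designed for. The lower bound $K\beta^{-\Omega(1/(2+\eta))}$ of Talwar~\cite{Talwar} shows no such blow-up. This leads to our question: \emph{how many calls does the guarantee of Liu and Talwar require?}

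The answer depends on the slack $1/R$, which can be used to save calls. Define
\[
\theta:=\sum_{k=1}^{R-1}(1+\eta)^{-k},\qquad
B(\beta):=\left(1+\frac{(2K)^{1+\eta}}{\theta\beta}\right)^{\theta},\qquad
\Psi(\beta):=\min\{A(\beta),B(\beta)\}.
\]
Note that $\theta=R-1$ when $\eta=0$, and that $\theta<\min\{R-1,1/\eta\}$ when $\eta>0$. Our first result is an algorithm with complexity $\Psi$.

\begin{theorem}\label{thm:upper}
Let $\eps_1>0$, $\eps_0\ge0$, $\beta\in(0,1)$, and let $K\ge1$ and $R\ge2$ be integers. There is an algorithm that, given $\eps_1$-DP candidates $\M_1,\dots,\M_K$ and a dataset $D$, always returns an index $i$ and a sample $(x,q)$ drawn from $\M_i(D)$, with the following guarantees.
\begin{enumerate}[(a)]
\item It is $(2\eps_1+\eps_0)$-DP.
\item With probability at least $1-\beta$, we have $q\ge\tau^*-1/R$.
\item It never makes more than $5(1+\eta)\,\Psi(\beta/9)$ calls.
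\end{enumerate}
\end{theorem}

Our second result says that $\Psi$ is the right function. It allows approximate privacy, adaptive calls, and a bound on the calls that holds only in expectation. A \emph{selector} is any algorithm that calls the candidates on its input dataset and returns one of the samples or $\bot$; see Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:lower}
In the setting of Theorem~\ref{thm:upper}, suppose that $\eps_1\le1$, that $b:=10^{6(1+\eta)}\beta\le1$, and that
\[
0\le\delta\le\frac{\beta\eps_1^2}{2K(7+\ln\Psi(b))^2}.
\]
Consider a selector that, for all $\eps_1$-DP candidates,
\begin{enumerate}[(a)]
\item is $(2\eps_1+\eps_0,\delta)$-DP, and
\item returns a score of at least $\tau^*-1/R$ with probability at least $1-\beta$.
\end{enumerate}
Then on some input it makes at least $\Psi(b)$ calls in expectation.
\end{theorem}

For $\eta\le1$ the two theorems differ only by absolute constants, one multiplying $\beta$ and one multiplying the number of calls. Since $\ln\Psi(b)\le\ln(2K)/b$, the lower bound tolerates a $\delta$ that is inverse polynomial in $K$, $1/\beta$ and $1/\eps_1$. For fixed $R$ and $\eta$ we get the complexity up to a constant factor.

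\begin{corollary}\label{cor:exponent}
Fix $R\ge2$ and $\eta\ge0$, and let $\eps_1\le1$. For all $K$ and all $\beta\le\beta_0(R,\eta)$, the least worst-case expected number of calls that achieves (a) and (b) of Theorem~\ref{thm:upper} is
\[
\Theta\left(\min\left\{K\beta^{-1/\eta},\;K^{(1+\eta)\theta}\beta^{-\theta}\right\}\right)\ \text{ if }\eta>0,
\qquad
\Theta\left((K/\beta)^{R-1}\right)\ \text{ if }\eta=0 .
\]
The implied constants depend only on $R$ and $\eta$.
\end{corollary}

For example, take privacy cost $2.1\eps_1$ and $R=10$. The exponent of $1/\beta$ is $253$ in the theorem of Liu and Talwar, and $10$ in~\cite{PS,CLNSS}. The optimal exponent is $\theta\approx5.76$. For $R\ge3$ the smaller exponent comes with a superlinear power of $K$, and the lower bound shows that this power is necessary. The gain is largest when $\eta R$ is small. When $R$ or $K$ is so large that $A\le B$, random stopping is already optimal in the sense of Theorem~\ref{thm:lower}.

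We mention two further consequences.

\medskip\noindent{\bf Score values versus comparisons:} Random stopping uses the scores only to rank the samples. We show that every selector with this property needs $A(b)$ calls, even for $R=2$ (Corollary~\ref{cor:comparison}). So our bound cannot be reached by a better stopping distribution or a sharper analysis of one. At privacy cost $2\eps_1$ and fixed $R$, reading the values of the scores turns an exponential dependence on $1/\beta$ into a polynomial one.

\medskip\noindent{\bf Hyperparameter selection with small expected loss:} When the score is a validation accuracy, a natural goal is $\E(\tau^*-q)_+\le\alpha$. This goal involves no parameter $R$. At privacy cost $2\eps_1$, selection by comparisons needs $(2K)^{\Theta(1/\alpha)}$ calls to meet it. We reduce this to $(2K)^{O(1/\sqrt\alpha)}$ and show that the square root is optimal (Theorem~\ref{thm:mean}).

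\subsection{Other Related Work}

The exponential mechanism of McSherry and Talwar~\cite{MT} solves private selection for scores of low sensitivity. Gupta et al.~\cite{GLMRT} applied it to repeated runs of a private algorithm, and Liu and Talwar~\cite[Appendix C]{LT} sharpened their analysis. This is the closest earlier use of score values that we know of, and the idea of weighting a sample by its score comes from there. Although that result is phrased for a known threshold, setting the threshold to $1$ solves our problem with $O((4K/\beta)^R/(\eps_0\beta))$ calls for $0<\eps_0\le 1$. The exponent of $1/\beta$ is then $R+1$. Thus the best exponent obtainable from these earlier results is $\min\{R+1,1/\eta\}$. Our $\theta$ is strictly smaller for every $R$ and $\eta$, by a factor approaching $1-1/e$ when $R=1/\eta$ is large.

Our algorithm also borrows from random stopping, which was introduced in~\cite{LT} with privacy cost $3\eps_1$. Its first phase uses the power-law pass probability of Cohen et al.~\cite{CLNSS}. Its second phase is a bounded-time counterpart of the logarithmic distribution of Papernot and Steinke~\cite{PS}. Ghazi et al.~\cite{GKKKMZ} let the probability of dropping a run depend on the privacy parameter of its candidate, to obtain ex-post guarantees. Our dropping probability depends on the observed score.

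Our lower bound builds on two earlier arguments. The packing bound of~\cite[Appendix D]{LT} gets a privacy factor of two by making one outcome more likely while making its competitors less likely. Talwar~\cite{Talwar} combines group privacy with the fact that a selector cannot return a sample it has not seen. His instances have two score values, and his bound also covers selectors that call the candidates on other datasets, which ours does not. We apply the first idea to a hidden random set of outcomes, and chain the resulting inequality over many score values.

The online testing problem of~\cite{LT} was recently solved nearly optimally by Chaturvedi, Henzinger and Upadhyay~\cite{CHU}. Our algorithm does not search for a threshold and uses no tester.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} gives the algorithm and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:apps} derives the consequences. Two elementary calculations are left to Appendix~\ref{app:deferred}.

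\section{Preliminaries and Notation}\label{sec:prelim}

The benchmark on a dataset $D$ is
\[
\tau^*:=\max_i\ \sup\Big\{\tau:\Pr_{(x,q)\sim\M_i(D)}[q\ge\tau]\ge\tfrac12\Big\}.
\]
Let $Q(D)$ be the law of $y=(i,x,q,\xi)$, where $i$ is uniform on $[K]$, $(x,q)\sim\M_i(D)$, and $\xi$ is an independent uniform number in $[0,1]$. We say that $y'$ \emph{beats} $y$ if $(q',\xi')$ is lexicographically larger than $(q,\xi)$. The coordinate $\xi$ only breaks ties and is dropped from the final output. The supremum above is attained, so $\Pr_{Q(D)}[q\ge\tau^*]\ge1/(2K)$. Also $Q$ is $\eps_1$-DP, so for neighbors $D,D'$ and measurable $f\ge0$,
\begin{equation}\label{eq:dp}
\E_{Q(D)}f\le e^{\eps_1}\,\E_{Q(D')}f.
\end{equation}

A \emph{selector} is a randomized algorithm that adaptively requests independent samples from $\M_1(D),\dots,\M_K(D)$, halts almost surely, and returns either $\bot$ or one of the triples $(i,x,q)$ that it has seen. It may read $D$, but has no other access to the candidates. It is \emph{comparison-based} if its decisions depend on the observed scores only through their order.

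We write $s:=1+\eta$ and $\ln_\eta x:=\int_1^xt^{\eta-1}\,dt$. For every $\eta\ge0$ and $\beta\le1$,
\begin{equation}\label{eq:A}
\ln_\eta A(\beta)=\frac{\ln_\eta(2K)}{\beta}\qquad\text{and}\qquad A(\beta)\le(2K)^{1/\beta},
\end{equation}
where the second statement is Bernoulli's inequality.

\section{Private selection with score-dependent thinning}\label{sec:alg}

We keep a sample of score $q$ with probability $\lambda(q)$, and apply random stopping to the kept samples. To see how $\lambda$ should be chosen, split $[0,1]$ into $R$ levels, and suppose that level $j$ is in effect sampled $T_j$ times. If the benchmark is at level $j$, the chance of returning a lower level will be about $T_{j-1}(K/T_j)^{s}$. Setting this equal to $\beta$ gives a linear recurrence for $\ln T_j$, whose solution is the geometric sum $\theta$.

The obstacle is that random stopping may end before any sample is kept. Making this event rare would cost $\beta^{-1/\eta}$ calls again. Conditioning it away would introduce a normalizing factor that depends on the data. We instead let the event happen and follow it with a second phase, whose deadline is a random multiple of the arrival time of the first kept sample.

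\subsection{The algorithm and its privacy}

A \emph{batch} consists of $n$ independent samples from $Q(D)$. Independently, each sample receives a uniform \emph{time} in $[0,1]$ and is \emph{kept} with probability $\lambda(q)$. All random choices in Algorithm~\ref{alg:main} are independent.

\begin{algorithm}[ht]
\flushleft Input: $\eta\ge0$, $\ell>0$, an integer $n\ge1$, a nondecreasing $\lambda:[0,1]\to(0,1]$, and sampling access to $Q(D)$.
\begin{enumerate}[1.]
\item Draw a batch, and draw $\Pi\in[0,1]$ with $\Pr[\Pi\le t]=t^\eta$ (so $\Pi=0$ if $\eta=0$). If some kept sample has time at most $\Pi$, return the best such sample and halt.
\item Draw a new batch, $V$ uniform on $[0,\ell]$, and $U$ uniform on $[0,1]$. Let $t_{\min}$ be the earliest time of a kept sample, or $\infty$ if none is kept. If $e^Vt_{\min}\le U$, return the best kept sample with time at most $e^Vt_{\min}$ and halt.
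\item Return a new sample from $Q(D)$.
\end{enumerate}
\caption{Random stopping with score-dependent thinning.}
\label{alg:main}
\end{algorithm}

The algorithm makes at most $2n+1$ calls. The random cutoff $U$ is what allows this hard limit at no extra privacy cost.

\begin{theorem}\label{thm:privacy}
If $Q$ is $\eps_1$-DP, then Algorithm~\ref{alg:main} is $(2+\eta)\eps_1$-DP for every choice of $\ell$, $n$ and $\lambda$.
\end{theorem}

We prove this by computing the output law. Put $\gamma:=e^{-\ell}$ and, with $y'\sim Q(D)$,
\[
z:=\E\lambda(q'),\qquad u(y):=\E\big[\lambda(q')\one\{y'\text{ beats }y\}\big],\qquad v(y):=\gamma z+(1-\gamma)u(y).
\]
Then $0\le u(y)\le v(y)\le z\le1$. For $r\in[0,1]$ define
\begin{align*}
\phi(r)&:=\E\big[n\Pi(1-\Pi r)^{n-1}\big], & G(r)&:=\E(1-\Pi r)^n,\\
\psi(r)&:=\int_0^1(1-t)\,n(1-tr)^{n-1}\,dt, & J(r)&:=\E(1-Ue^{-V}r)^n .
\end{align*}

\begin{lemma}\label{lem:density}
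The output of Algorithm~\ref{alg:main} has the following density with respect to $Q(D)$:
\[
w_D(y)=\lambda(q)\,\phi(u(y))+G(z)\left(\frac{1-\gamma}{\ell}\,\lambda(q)\,\psi(v(y))+J(z)\right).
\]
\end{lemma}

\begin{proof}
Phase 1 returns a given sample $y$ exactly when $y$ is kept, its time is at most $\Pi$, and no other sample with these two properties beats it. Given $\Pi$, this has probability $\Pi\lambda(q)(1-\Pi u(y))^{n-1}$. Summing over the $n$ positions gives the first term. Phase 1 returns nothing with probability $G(z)$.

In Phase 2, given the batch, the deadline $e^Vt_{\min}$ has density $1/(\ell t)$ on the set of $t$ with $\gamma t<t_{\min}\le t$. A deadline $t\le1$ passes the cutoff $U$ with probability $1-t$. Hence Phase 2, if reached, returns an element of a set $S$ with probability
\[
\int_0^1\frac{1-t}{\ell t}\,\Pr\big[\gamma t<t_{\min}\le t,\text{ and the best kept sample up to time $t$ is in }S\big]\,dt .
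\]
For a given sample $y$ to be the winner in this event, it must be kept and have time in $(\gamma t,t]$. Each other sample must avoid two disjoint events: being kept with time at most $\gamma t$, and being kept with time in $(\gamma t,t]$ while beating $y$. These have total probability $\gamma tz+(1-\gamma)tu(y)=tv(y)$. So the probability inside the integral is
\[
\int_S n(1-\gamma)t\,\lambda(q)\,(1-tv(y))^{n-1}\,dQ(D),
\]
which gives the second term. Finally, Phase 2 returns nothing exactly when $t_{\min}>Ue^{-V}$, and this has probability $J(z)$.
\end{proof}

The next lemma follows from a change of variables, given in Appendix~\ref{app:kernels}.

\begin{lemma}\label{lem:kernels}
Let $\mu:=(s/n)^\eta$. The functions $\phi,G,\psi,J$ are nonincreasing on $[0,1]$. The functions $r^s\phi(r)$, $r^\eta G(r)$, $r\psi(r)$ and $rJ(r)$ are nondecreasing on $(0,1]$, and
\[
r^s\phi(r)\le\eta\mu,\qquad r^\eta G(r)\le\mu,\qquad r\psi(r)\le1,\qquad rJ(r)\le\frac{e^\ell}{\ell n}.
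\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Suppose that $g\ge0$ is nonincreasing and $r^cg(r)$ is nondecreasing, where $c\ge0$. Then $r'\le e^{\eps_1}r$ implies $g(r)\le e^{c\eps_1}g(r')$. Indeed, $g(r)\le g(r')$ if $r'\le r$, and $g(r)\le(r'/r)^cg(r')$ otherwise.

Let $D,D'$ be neighbors. By~\eqref{eq:dp}, each of $z$, $u(y)$ and $v(y)$ changes by a factor of at most $e^{\eps_1}$ between them. By Lemma~\ref{lem:kernels}, the factors $\phi$, $G$, $\psi$, $J$ in Lemma~\ref{lem:density} therefore change by at most $e^{s\eps_1}$, $e^{\eta\eps_1}$, $e^{\eps_1}$, $e^{\eps_1}$ respectively. Thus $w_D(y)\le e^{s\eps_1}w_{D'}(y)$ for every $y$. Using~\eqref{eq:dp} once more, for every measurable $S$,
\[
\E_{Q(D)}[w_D\one_S]\le e^{s\eps_1}\,\E_{Q(D)}[w_{D'}\one_S]\le e^{(s+1)\eps_1}\,\E_{Q(D')}[w_{D'}\one_S].\qedhere
\]
\end{proof}

\subsection{Utility and the choice of parameters}

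The density also gives a bound on the lower tail of the returned score.

\begin{theorem}\label{thm:tail}
Let $\sigma\in[0,1]$, and suppose that $u_0:=\E_{Q(D)}[\lambda(q)\one\{q\ge\sigma\}]$ is positive. Then Algorithm~\ref{alg:main} returns a score below $\sigma$ with probability at most
\[
\mu\left[\left(\eta+\frac1\ell\right)\int_{u_0}^zr^{-s}\,dr+\frac{e^\ell}{\ell n}\,z^{-s}\right].
\]
\end{theorem}

\begin{proof}
If $q<\sigma$ then $u(y)\ge u_0$. Lemmas~\ref{lem:density} and~\ref{lem:kernels}, together with $u(y)\le v(y)\le z$, give
\[
w_D(y)\le\mu\left(\eta+\frac1\ell\right)\lambda(q)\,u(y)^{-s}+\mu\,\frac{e^\ell}{\ell n}\,z^{-s}.
\]
Under the probability measure $(\lambda/z)\,dQ(D)$, the quantity $u(y)/z$ is the chance that an independent draw beats $y$. Because of the uniform tie-breaker, it is uniform on $[0,1]$. Hence $\E_{Q(D)}[\lambda(q)u(y)^{-s}\one\{u(y)\ge u_0\}]=\int_{u_0}^zr^{-s}dr$, and the bound follows.
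\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Part (a) is Theorem~\ref{thm:privacy}. We give two settings of the parameters that satisfy (b). Each specifies a number $N>1$ and takes $n=\lceil sN\rceil$. Then $\mu\le N^{-\eta}$, and the number of calls is at most $2n+1\le5sN$.

\emph{Without thinning.} Take $\lambda\equiv1$, $N=A(\beta/5)$ and $\ell=\ln N$. Apply Theorem~\ref{thm:tail} with $\sigma=\tau^*$. Here $z=1$ and $u_0\ge1/(2K)$, so the integral is at most $\ln_\eta(2K)$. Since $\ln_\eta(2K)\ge\ln2$, the failure probability is at most
\[
N^{-\eta}\left(\eta+\frac1\ell\right)\big(\ln_\eta(2K)+1\big)\le\frac52\,N^{-\eta}\left(\eta+\frac1\ell\right)\ln_\eta(2K).
\]
We have $\eta\ln_\eta N\le N^\eta$ and $\ln_\eta N\le\ell N^\eta$. So the right side is at most $5\ln_\eta(2K)/\ln_\eta N$, which equals $\beta$ by~\eqref{eq:A}.

\emph{With thinning.} Let $\rho:=(2K)^s/(\theta\beta)$, and suppose that $\rho\ge1$. Put $a:=3\rho$ and $\theta_j:=\sum_{k=1}^js^{-k}$, so that $\theta_0=0$, $\theta_{R-1}=\theta$ and $s\theta_j=1+\theta_{j-1}$. The \emph{level} of a score $q$ is $\min\{\lfloor Rq\rfloor,R-1\}$. On level $j$ let $\lambda$ take the value
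\[
\lambda_j:=a^{\theta_j-\theta},\qquad\text{and set}\qquad \ell=\theta,\qquad N=(ea)^\theta .
\]
Let $j$ be the level of $\tau^*$, and let $\sigma=j/R\ge\tau^*-1/R$. If $j=0$, no score is below $\sigma$. Otherwise
\[
u_0\ge\frac{\lambda_j}{2K},\qquad z-u_0\le\lambda_{j-1},\qquad \frac{e^\ell}{n}\le a^{-\theta}\le\lambda_{j-1},\qquad \mu\le a^{-\eta\theta}.
\]
Also $\eta\theta=1-s^{1-R}\le1$. By Theorem~\ref{thm:tail}, the failure probability is at most
\[
a^{-\eta\theta}\cdot\frac3\theta\cdot\lambda_{j-1}\left(\frac{2K}{\lambda_j}\right)^s
=\frac{3(2K)^s}{\theta}\,a^{\theta_{j-1}-s\theta_j}
=\frac{3(2K)^s}{\theta a}=\beta .
\]

It remains to check that one of the settings has $N\le\Psi(\beta/9)$. The first has $N\le A(\beta/9)$. If $\rho\ge1$, the second has $N\le(1+9\rho)^\theta=B(\beta/9)$. If $\rho<1$, then $1+9\rho\ge10^\rho$ by convexity. Since $10^t\ge t^5$ for all $t>0$, we get
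\[
B(\beta/9)\ge10^{\rho\theta}\ge10^{2K/\beta}\ge(2K)^{5/\beta}\ge A(\beta/5),
\]
so the first setting suffices. The choice between the settings does not depend on the data.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $\eps:=\eps_1\le1$, and we fix a selector satisfying (a) and (b) of Theorem~\ref{thm:lower}. Its privacy guarantee is $((s+1)\eps,\delta)$.

A \emph{profile} is a nonnegative matrix $P$ with rows $i\in[K]$, columns $k\in\{0,\dots,d\}$ for some $d\le R-1$, and row sums equal to $1$. It describes the following behavior. Candidate $i$ picks column $k$ with probability $P_{ik}$, and returns the score $1-k/(R-1)$ with an independent uniform \emph{label} $x\in[0,1]$. Thus column $0$ is the best, and the scores of different columns are more than $1/R$ apart. Let $F^D_{ik}(P)$ be the probability that the selector, on dataset $D$ and with candidates behaving in this way, returns a sample from cell $(i,k)$.

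\subsection{One unit of privacy is spent on the label}

The definition of privacy lets $F_{ik}$ change by a factor $e^{(s+1)\eps}$ between neighboring datasets. We show that the ratio $F_{ik}/P_{ik}$ can change only by $e^{s\eps}$. The reason is that the labels may be leaking a further $\eps$, in a way that the selector cannot detect.

\begin{lemma}\label{lem:step}
Let $D,D'$ be neighbors, let $0\le\eps'<\eps$, and put $g:=1-e^{\eps'-\eps}$. Let $P,P'$ be profiles with $e^{-\eps'}P\le P'\le e^{\eps'}P$ entrywise. If $P_{ik}>0$, then
\[
\frac{F^D_{ik}(P)}{P_{ik}}\le e^{s\eps}\,\frac{F^{D'}_{ik}(P')}{P'_{ik}}+\frac{\delta}{gP_{ik}}.
\]
\end{lemma}

\begin{proof}
Let $f:=ge^{-\eps}P_{ik}/P'_{ik}$, so that $0<f\le g<1$. Divide $[0,1]$ into $M$ equal blocks. View each block as a circle, and choose in it an independent, uniformly placed arc covering a fraction $f$ of the block. Let $S$ be the union of the arcs.

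For each $S$ define candidates as follows. On $D$ they follow $P$, except that a label in cell $(i,k)$ is uniform on $S$ with probability $g$, and uniform on the complement of $S$ otherwise. On every other dataset they follow $P'$. In cell $(i,k)$, the likelihood ratio of the first behavior to the second is
\[
\frac{P_{ik}\,g}{P'_{ik}\,f}=e^\eps\ \text{ on }S,
\qquad
\frac{P_{ik}(1-g)}{P'_{ik}(1-f)}\in\big[e^{-\eps'}(1-g),\,e^{\eps'}\big]=\big[e^{-\eps},e^{\eps'}\big]\ \text{ off }S.
\]
In the other cells it lies in $[e^{-\eps'},e^{\eps'}]$. So the candidates are $\eps$-DP. Let $E_S$ be the event that the output is from cell $(i,k)$ and has its label in $S$. Then
\begin{equation}\label{eq:ES}
\Pr\nolimits_D[E_S]\le e^{(s+1)\eps}\Pr\nolimits_{D'}[E_S]+\delta .
\end{equation}

We average this over $S$. The run on $D'$ does not depend on $S$, and every point lies in $S$ with probability $f$. So $\Pr_{D'}[E_S]$ has average $fF^{D'}_{ik}(P')$.

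For the run on $D$, a label in cell $(i,k)$ can be generated in three steps. Choose a uniform block, then a Bernoulli$(g)$ bit, and then a uniform point in or outside the arc of that block according to the bit. The first time a block is used, its arc is uniformly placed and independent of the past. The label is then uniform in the block, independently of the bit and of the past. Hence, until some block is used twice, the run can be coupled to agree with an ideal run on the profile $P$ in which every sample carries a hidden, independent Bernoulli$(g)$ bit. The ideal run returns a sample from cell $(i,k)$ with bit $1$ with probability $gF^D_{ik}(P)$. Its law does not depend on $M$, and almost surely it sees finitely many labels, all distinct. So the probability that it uses a block twice tends to $0$ as $M\to\infty$.

In the limit, \eqref{eq:ES} becomes $gF^D_{ik}(P)\le e^{(s+1)\eps}fF^{D'}_{ik}(P')+\delta$. Dividing by $gP_{ik}$ proves the lemma.
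\end{proof}

From now on fix a dataset $D$ that has a neighbor, and write $F:=F^D$. Chaining Lemma~\ref{lem:step} along a segment of profiles gives the following bound, proved in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Let $\Lambda\ge1$, and let $P,H$ be profiles with $P/4\le H\le\Lambda P$ entrywise. If $P_{ik}>0$, then
\[
F_{ik}(P)\le(4e^3\Lambda)^s\,\frac{P_{ik}}{H_{ik}}\left(F_{ik}(H)+\frac{2\delta(3+\ln(4\Lambda))^2}{\eps^2}\right).
\]
\end{lemma}

\subsection{A staircase of scores}

We next build a profile in which higher scores are rarer. For each column but the best, there is a nearby profile on which returning that column is a failure. The selector is therefore forced to find the best column, which takes many calls.

\begin{lemma}\label{lem:stair}
Let $1\le d\le R-1$. Let $L_0,\dots,L_{d-1}\ge1$ satisfy $L_{k+1}\le L_k/2$ for $k\le d-2$, and put $L_d:=1/K$. Suppose that $\delta\le\beta\eps^2/(2K(7+\ln L_0)^2)$ and that
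\begin{equation}\label{eq:budget}
8\beta(32e^3)^s\,\Sigma\le\frac14,\qquad\text{where}\quad
\Sigma:=\sum_{k=1}^d\left(L_{k-1}^\eta+\frac{L_{k-1}^s}{KL_k}\right).
\end{equation}
Then on some profile the selector makes at least $8KL_0$ calls in expectation.
\end{lemma}

\begin{proof}
Choose $h_0,\dots,h_{d-1}\in[K]$ independently and uniformly. Define
\[
P_{i0}:=\frac{\one\{i=h_0\}}{16L_0},\qquad
P_{ik}:=\begin{cases}1/(16L_k)&\text{if }i=h_k,\\ 1/(16L_{k-1})&\text{if }i\ne h_k\end{cases}
\quad(1\le k\le d-1).
\]
In each row these entries sum to at most $1/8$. Column $d$ receives the remaining mass.

Fix $k\in\{1,\dots,d\}$ and form a profile $H$ from $P$ as follows. Raise the entry $(h_{k-1},k-1)$ to $1/2$. If $k<d$, also raise every entry of column $k$ to $1/16$. Take the added mass from column $d$, whose entries remain at least $1/4$. Then $P/4\le H\le8L_{k-1}P$. Moreover, when $k<d$, the profile $H$ does not depend on $h_k$.

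Under $H$, the median of candidate $h_{k-1}$ is at least the score of column $k-1$. Returning column $k$ is therefore a failure, and $\sum_iF_{ik}(H)\le\beta$. Apply Lemma~\ref{lem:path} with $\Lambda=8L_{k-1}$. Since $3+\ln32<7$, our assumption on $\delta$ gives
\[
F_{ik}(P)\le(32e^3L_{k-1})^s\,\frac{P_{ik}}{H_{ik}}\left(F_{ik}(H)+\frac\beta K\right).
\]
If $k<d$, the average of $P_{ik}/H_{ik}$ over $h_k$ is at most $1/L_{k-1}+1/(KL_k)$, and nothing else on the right depends on $h_k$. If $k=d$, then $P_{id}/H_{id}\le4=4/(KL_d)$. In both cases,
\[
\E\sum_iF_{ik}(P)\le8\beta(32e^3)^s\left(L_{k-1}^\eta+\frac{L_{k-1}^s}{KL_k}\right).
\]
By~\eqref{eq:budget}, columns $1,\dots,d$ are returned with total probability at most $1/4$, on average over the $h_k$. The output $\bot$ has probability at most $\beta$, and $\beta\le1/4$ by~\eqref{eq:budget}. So the selector sees a sample from column $0$ with probability at least $1/2$.

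Let $P^-$ be $P$ with the mass of column $0$ moved to column $d$. It does not depend on $h_0$. Couple the runs on $P$ and $P^-$ so that they agree until the former sees column $0$. Each call to $h_0$ separates them with probability $1/(16L_0)$, and no other call does. Let $T$ be the expected number of calls on $P^-$, averaged over $h_1,\dots,h_{d-1}$. The run on $P^-$ is independent of $h_0$, so it calls $h_0$ an expected $T/K$ times. A union bound gives $1/2\le T/(16KL_0)$.
\end{proof}

It remains to choose the steps of the staircase. There are two constraints: it must fit into $R$ columns, and $\Sigma$ must be small. They correspond to the two terms $B$ and $A$ of $\Psi$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $t_0:=\Psi(b)>1$ and $b':=b/(2(2e)^s)$. As long as $t_k>1$, define
\[
L_k:=\max\{1,t_k/K\},\qquad t_{k+1}:=\min\big\{L_k/2,\ b'\theta s^{k+1}L_k^s\big\}.
\]
Let $d\ge1$ be the first index with $t_d\le1$, and put $L_d:=1/K$. If $t_{k+1}>1$, then
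\begin{equation}\label{eq:halve}
L_k=t_k/K>2\qquad\text{and}\qquad L_{k+1}\le t_{k+1}\le L_k/2\le t_k/2 .
\end{equation}
So $d$ is finite, and \eqref{eq:halve} holds for all $k\le d-2$.

\emph{The staircase fits.} Suppose that $d\ge R$. Then $t_{R-1}>1$, and \eqref{eq:halve} gives $t_0>2^{R-1}\ge2^\theta$. For $1\le k\le R-1$ we also have $t_k\le b'\theta s^k(t_{k-1}/K)^s$, that is,
\[
s\ln t_{k-1}-\ln t_k\ge\ln\frac{K^s}{b'\theta}-k\ln s .
\]
Multiply by $s^{-k}$ and sum over $k$. The left side telescopes to less than $\ln t_0$. On the right we use
\[
\ln s\sum_{k=1}^{R-1}ks^{-k}\le\sum_{k=1}^{R-1}k(s^{1-k}-s^{-k})\le\sum_{k=1}^{R-1}s^{1-k}=s\theta .
\]
This gives $t_0>(K^s/(e^sb'\theta))^\theta=(2(2K)^s/(\theta b))^\theta$. Together with $t_0>2^\theta$, it implies $t_0>B(b)$, a contradiction. Hence $d\le R-1$.

\emph{The sum $\Sigma$ is small.} For $1\le k\le d$ we have $KL_k\ge t_k$, so
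\[
\frac{L_{k-1}^s}{KL_k}\le2L_{k-1}^\eta+\frac{s^{-k}}{b'\theta},
\qquad\text{and therefore}\qquad
\Sigma\le3\sum_{k=0}^{d-1}L_k^\eta+\frac1{b'} .
\]
Consider the indices $k\le d-1$ with $L_k>2$. By~\eqref{eq:halve}, only $d-1$ can be missing. For these indices the intervals $(L_k/2,KL_k]=(L_k/2,t_k]$ are disjoint subsets of $(1,t_0]$. The integral of $t^{\eta-1}$ over the $k$th interval is $(L_k/2)^\eta\ln_\eta(2K)$. Since $t_0\le A(b)$, the integral over $(1,t_0]$ is at most $\ln_\eta(2K)/b$. Hence
\[
\sum_{k=0}^{d-1}L_k^\eta\le2^\eta\left(\frac1b+1\right)\le\frac{2^s}{b},
\qquad\text{and}\qquad
\Sigma\le\frac{3\cdot2^s+2(2e)^s}{b}\le\frac{4(2e)^s}{b}.
\]
It follows that $8\beta(32e^3)^s\Sigma\le32\,(64e^4/10^6)^s<1/4$.

Finally $L_0\le t_0$, so the condition on $\delta$ in Lemma~\ref{lem:stair} holds. That lemma gives at least $8KL_0\ge t_0=\Psi(b)$ calls.
\end{proof}

\subsection{Selectors that only compare scores}

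\begin{corollary}\label{cor:comparison}
For comparison-based selectors, Theorem~\ref{thm:lower} holds for every $R\ge2$ with $A(b)$ in place of $\Psi(b)$, both in the condition on $\delta$ and in the conclusion.
\end{corollary}

\begin{proof}
Take an input with finitely many scores. Preserving their order, move the scores below $\tau^*$ into $[0,1/4]$ and the others into $[7/8,1]$. The selector behaves as before, and returning a score of the first kind is now a failure. So on the original input it returns a score of at least $\tau^*$ with probability at least $1-\beta$. On profiles it therefore satisfies (b) for every value of $R$.

Choose $R$ with $2^{R-1}\ge A(b)$, and repeat the preceding proof with $t_0=A(b)$. The inequality $t_0\le B(b)$ was used only to exclude $d\ge R$. That case is still impossible, because it forces $t_0>2^{R-1}$.
\end{proof}

\section{Applications}\label{sec:apps}

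\subsection{The optimal exponents}

\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
For fixed $R$ and $\eta$, uniformly in $K\ge1$ and $\beta\le1$, we have $B(\beta)=\Theta((K^s/\beta)^\theta)$. If $\eta>0$, we also have $A(\beta)=\Theta(K\beta^{-1/\eta})$. If $\eta=0$ and $\beta$ is small enough in terms of $R$, then
\[
A(\beta)\ge(2K)^{R-1}\,2^{1/\beta-R+1}\ge(4K/\beta)^{R-1}\ge B(\beta).
\]
In each case a constant factor in $\beta$ changes $\Psi$ by a constant factor, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the result.
\end{proof}

The case $K=1$ is private amplification, where a single algorithm is boosted from success probability $1/2$ to $1-\beta$ without knowing the target score. With slack $1/R$, it takes $\Theta(\beta^{-\theta})$ calls for every fixed $\eta\ge0$.

\subsection{Hyperparameter selection with small expected loss}

With a smooth $\lambda$, Theorem~\ref{thm:tail} controls losses of all sizes at once. Here we consider selectors that always return a sample and are $2\eps_1$-DP for all $\eps_1$-DP candidates. Such a selector has \emph{loss $\alpha$} if its score satisfies $\E(\tau^*-q)_+\le\alpha$ on every input.

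\begin{theorem}\label{thm:mean}
Let $\alpha\in(0,1)$.
\begin{enumerate}[(a)]
\item Loss $\alpha$ can be achieved with at most $5(2K)^{8/\sqrt\alpha}$ calls.
\item If $\eps_1\le1$ and $\alpha\le10^{-6}/4$, loss $\alpha$ requires $(2K)^{\Omega(1/\sqrt\alpha)}$ calls in expectation.
\item Under the assumptions of (b), the optimal number of calls among comparison-based selectors is $(2K)^{\Theta(1/\alpha)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\kappa:=\ln(2K)$. Run Algorithm~\ref{alg:main} with $\eta=0$, $\ell=4\kappa/\sqrt\alpha$, $n=\lceil e^{2\ell}\rceil$ and $\lambda(q)=e^{\ell(q-1)}$. It makes at most $5e^{2\ell}$ calls. For $0\le t\le\tau^*$, apply Theorem~\ref{thm:tail} with $\sigma=\tau^*-t$. We have $z\ge u_0\ge e^{-\kappa}\lambda(\tau^*)$, $z-u_0\le e^{-\ell t}\lambda(\tau^*)$ and $z\ge e^{-\ell}$. Therefore
\[
\int_{u_0}^z\frac{dr}r\le\ln(1+e^{\kappa-\ell t}),\qquad
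\frac{e^\ell}{nz}\le\min\{1,e^{\kappa-\ell\tau^*}\}\le2\ln(1+e^{\kappa-\ell t}).
\]
So $\Pr[q<\tau^*-t]\le(3/\ell)\ln(1+e^{\kappa-\ell t})$. We integrate over $t$, using $\ln(1+e^r)\le r_++e^{-|r|}$ and $\kappa\ge\ln2$:
\[
\E(\tau^*-q)_+\le\frac3{\ell^2}\left(\frac{\kappa^2}2+2\right)\le\frac{15\kappa^2}{\ell^2}\le\alpha .
\]

By Markov's inequality, loss $\alpha$ implies condition (b) of Theorem~\ref{thm:lower} with $\beta=R\alpha$, for every $R$. For part (b), take $R=\lfloor10^{-3}/\sqrt\alpha\rfloor\ge2$. Then $b=10^6R\alpha\le1/R$, so both $A(b)$ and $B(b)$ are at least $(2K)^{R-1}$.

For (c), Corollary~\ref{cor:comparison} with $R=2$ and $\beta=2\alpha$ gives the lower bound. The upper bound is the setting without thinning in the proof of Theorem~\ref{thm:upper}, with $\beta=\alpha$. That setting is comparison-based and returns a score of at least $\tau^*$ with probability at least $1-\alpha$.
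\end{proof}

\section{Conclusions}

The number of calls needed for the guarantee of Liu and Talwar is governed by the smaller of two quantities. One is attained by random stopping, and the other requires thinning the samples according to their scores. A single algorithm achieves both, with pure privacy and a hard limit on its calls, including at privacy cost exactly $2\eps_1$.

We have not optimized the constant that multiplies $\beta$ in the lower bound. It matters when the exponents are large: where $\Psi(\beta)=(2K)^{1/\beta}$, our bounds determine only the logarithm of the complexity up to a constant factor. The lower bound also assumes that $\eps_1\le1$, that $\delta$ is somewhat below $\beta\eps_1^2/K$, and that the candidates are called only on the input dataset. We do not know how much can be saved by calling them on other datasets.

\appendix

\section{Deferred Proofs}\label{app:deferred}

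\subsection{Proof of Lemma~\ref{lem:kernels}}\label{app:kernels}

Each of the four functions is an integral of nonincreasing functions of $r$, and so is nonincreasing.

If $\eta=0$, then $\phi\equiv0$, $G\equiv1$ and $\mu=1$, and the claims about $\phi$ and $G$ hold. If $\eta>0$, then $\Pi$ has density $\eta t^{\eta-1}$, and the substitution $p=tr$ gives
\[
r^s\phi(r)=\eta\int_0^rp^\eta\,n(1-p)^{n-1}\,dp,\qquad
r^\eta G(r)=\int_0^r\eta p^{\eta-1}(1-p)^n\,dp .
\]
Both are nondecreasing in $r$. At $r=1$ they equal $\eta\,\E Y^\eta$ and $\E Y^\eta$, where $Y$ is the minimum of $n$ independent uniform variables on $[0,1]$. Since $\Pr[Y>p]\le e^{-np}$, the variable $nY$ is stochastically dominated by a standard exponential variable $X$. With $m=\lceil\eta\rceil$,
\[
(\E X^\eta)^{1/\eta}\le(\E X^m)^{1/m}=(m!)^{1/m}\le m\le s .
\]
So $\E Y^\eta\le\mu$.

The same substitution gives
\[
r\psi(r)=\int_0^r\left(1-\frac pr\right)n(1-p)^{n-1}\,dp,\qquad
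rJ(r)=\E\int_0^r(1-pe^{-V})^n\,dp .
\]
Both are nondecreasing in $r$. The first is at most $\int_0^1n(1-p)^{n-1}dp=1$. The second is at most $\E\int_0^\infty\exp(-npe^{-V})\,dp=\E e^V/n\le e^\ell/(\ell n)$. \qed

\subsection{Proof of Lemma~\ref{lem:path}}\label{app:path}

The profiles $P$ and $H$ have the same zero entries. Consider the profiles $(1-t)P+tH$ for $t\in[0,1]$. For a nonzero entry, let $c\in[1/4,\Lambda]$ be the ratio of its value in $H$ to its value in $P$. Its logarithm has derivative $(c-1)/(1+t(c-1))$ in $t$. This expression is increasing in $c$, so its absolute value is at most $\chi'(t)$, where
\[
\chi(t):=\ln\big(1+t(\Lambda-1)\big)-\ln(1-3t/4).
\]
The function $\chi$ increases from $0$ to $\Delta:=\ln(4\Lambda)$.

Let $m$ be the least even integer with $m\ge(\Delta+1)/\eps$. Then $m\eps\le\Delta+3$, because $\eps\le1$. Choose points of $[0,1]$ at which $\chi$ takes the values $0,\Delta/m,\dots,\Delta$. They give profiles $P=P^0,P^1,\dots,P^m=H$ in which consecutive profiles are entrywise within a factor $e^{\eps'}$, for $\eps':=\eps\Delta/(\Delta+1)$. For this $\eps'$, the number $g$ in Lemma~\ref{lem:step} satisfies
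\[
g=1-e^{-\eps/(\Delta+1)}\ge\frac{\eps}{2(\Delta+1)} .
\]

Let $D_j=D$ for even $j$, and let $D_j$ be a fixed neighbor of $D$ for odd $j$. Put $\omega_j:=F^{D_j}_{ik}(P^j)/P^j_{ik}$. Since $P^j_{ik}\ge e^{-(m-j)\eps}H_{ik}$, Lemma~\ref{lem:step} gives
\[
\omega_j\le e^{s\eps}\omega_{j+1}+\frac{\delta\,e^{(m-j)\eps}}{gH_{ik}}\qquad(0\le j<m).
\]
We iterate, using $e^{js\eps}e^{(m-j)\eps}\le e^{ms\eps}$ and $D_m=D$, to get
\[
\frac{F_{ik}(P)}{P_{ik}}\le\frac{e^{ms\eps}}{H_{ik}}\left(F_{ik}(H)+\frac{m\delta}g\right).
\]
Finally, $e^{m\eps}\le4e^3\Lambda$ and $m/g\le2(\Delta+3)^2/\eps^2$. \qed

\end{document}
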